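# Solving Euler Equations at One State: Sharp Evaluation Bounds near Stable, Chaotic and Stochastic Models

Claude

*Autonomous unpublished manuscript*

Contents: 1. Introduction; 2. Euler equations and earlier methods; 3. Upper bounds on the number of evaluations; 4. Three examples with matching lower bounds; 5. Conclusions.

In this paper we ask how many evaluations of an Euler equation are needed to compute its stationary solution at one state with error $\varepsilon$. The dimension $n$ is fixed, algorithms are deterministic, and the equation ranges over a small neighborhood of a known model. Let $L=\log(1/\varepsilon)$. For analytic equations the answer has order $L^{n/(n+1)}$ near a generic stable steady state. It has order $L\log L$ near $n\ge2$ copies of the chaotic logistic example of Maldonado and Moreira (2006), with discount factor below $1/16$. Both statements hold at almost every state. Near a linear model with a two-valued shock the order is $L^n$. For $C^k$ equations the first order becomes $L$, and the second holds already for $n=1$.

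Neste artigo perguntamos quantas avaliações de uma equação de Euler são necessárias para calcular sua solução estacionária em um estado. Em dimensão fixa, com algoritmos determinísticos e sob as restrições acima, obtemos a ordem exata desse número perto de modelos estáveis, caóticos e estocásticos.

Keywords: Euler equation; computational complexity; chaotic dynamics.
JEL Code: C61; C63.

## 1. INTRODUCTION

The stationary solution of a dynamic model is often needed at a few states only, and one may hope that a single value costs much less than the whole function. The contraction method of Maldonado and Moreira (2003, 2006) can be run at one state, without a grid, and it converges geometrically under a dominant diagonal condition. Their second paper reports good performance when the solution is the logistic map, and extends the method to stochastic equations.

However, the work of their pointwise algorithm doubles with each iteration. In this paper we count evaluations of the Euler equation and determine how far any deterministic method can reduce their number. The equation is an unknown small perturbation of a known model, and the dimension $n$ is fixed. With $L=\log(1/\varepsilon)$, the following numbers of evaluations are necessary and sufficient for error $\varepsilon$, up to constant factors.

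| Reference model | $C^k$ perturbations, $k\ge2$ | Analytic perturbations |
|---|---|---|
| Generic stable steady state, almost every state | $L$ | $L^{n/(n+1)}$ |
| $n$ logistic sectors, discount factor below $1/16$, almost every state | $L\log L$ | $L\log L$ if $n\ge2$ |
| A linear model with a two-valued shock, every state | between two powers of $1/\varepsilon$ | $L^n$ |

Here *generic* means an invertible derivative with respect to the future state and a Diophantine condition on the eigenvalues.

Thus geometric convergence in the number $N$ of evaluations can be beaten for stable analytic models, where the best error is $\exp(-\Theta(N^{1+1/n}))$. It is impossible in the chaotic cases of the table, where the best error is $\exp(-\Theta(N/\log N))$. The chaotic lower bound extends to all discount factors below $1/4$, including the value $0.1$ used by Maldonado and Moreira. In the analytic stochastic example, one value costs as much as the whole function, so avoiding a grid saves only a constant factor.

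The chaotic bound is the main difficulty. A typical path contains of order $L$ separate root-finding problems, each requiring of order $\log L$ evaluations. An evaluation of an analytic function carries information about all of them at once, and we must show that their costs still add up.

Section 2 states the problem and discusses earlier work. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 concludes. The proofs are in the Appendix.

## 2. EULER EQUATIONS AND EARLIER METHODS

### 2.1. The Euler equations and assumptions

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $|\cdot|$ be a norm on $\mathbb R^n$, Euclidean in Sections 4.2 and 4.3. Shocks lie in a finite set $Z$ and have transition probabilities $Q$. A *model* is a family $E=(E_{zz'})$ of functions $E_{zz'}(x,y,w)$ from the $\rho$-neighborhood $U$ of $X^3$ to $\mathbb R^n$. A *stationary solution* is a map $g:X\times Z\to X$ such that

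$$\sum_{z'}Q(z,z')\,E_{zz'}\big(x,\,g(x,z),\,g(g(x,z),z')\big)=0\quad\text{for all }(x,z).\tag{1}$$

The model is *deterministic* if $Z$ has one element, and then we omit $z$.

We use two classes of functions:

- In the *$C^k$ class*, $k\ge2$, we put $\|f\|=\sum_{|\alpha|\le k}\sup_U|\partial^\alpha f|/\alpha!$.
- In the *analytic class*, $f$ is holomorphic on the complex $\rho$-neighborhood of $X^3$ and real on $U$, and $\|f\|$ is its supremum there.

Both norms are submultiplicative. The norm of a model is the largest norm of its components.

Fix an analytic *reference model* $E^0$ with an analytic stationary solution $G$. Subscripts $2$ and $3$ denote derivatives in $y$ and $w$. With derivatives evaluated along (1), define

$$J=\sum_{z'}Q(z,z')\big[E^0_2+E^0_3\,DG(G(x,z),z')\big],\qquad W_{z'}=-Q(z,z')J^{-1}E^0_3 .$$

**Assumption R.** *On $X\times Z$ the matrix $J$ is invertible, $\sum_{z'}\|W_{z'}\|<\theta$ and $\|DG\|<K$, for constants with $\theta<1$ and $\theta K<1$.*

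We call the reference model *stable* if, in addition, $K<1$ and $G$ maps into the interior of $X$.

***Remark* 2.1.** *An analytic model satisfying Assumption D of Maldonado and Moreira (2006) is stable on a small ball around its steady state. Their iteration, run on a complex ball, gives an analytic $G$ with $\|DG\|<1$. Their condition $b=\|(E_2)^{-1}E_3\|<1/2$ gives $\|W\|\le b/(1-b)<1$ at the steady state.*

Throughout, $\rho$ is small and then $\eta>0$ is small. Put $r=\eta^{2/3}$ and $l=\eta^{1/3}$. Let $\mathcal V$ be the set of maps $h:X\times Z\to X$ such that $h-G$ is bounded by $r$ and is $l$-Lipschitz in $x$. Let $\mathcal E$ be the set of models with $\|E-E^0\|\le\eta$ that have a stationary solution $g_E\in\mathcal V$. Constants $C,c>0$ may depend on the reference model, the class and the state, but never on $\varepsilon$.

***Lemma* 2.1.** *Assume **R**.*

(i) *Let $E\in\mathcal E$, and let $y,w_{z'}\in X$ satisfy $|y-G(x,z)|\le r$ and $|w_{z'}-G(y,z')|\le r$. Then*

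$$|y-g_E(x,z)|\le C\Big|\sum_{z'}Q(z,z')E_{zz'}(x,y,w_{z'})\Big|+\theta\max_{z'}|w_{z'}-g_E(y,z')|.\tag{2}$$

*In particular, $g_E$ is unique.*

(ii) *If $G$ maps into the interior of $X$, every model with $\|E-E^0\|\le\eta$ belongs to $\mathcal E$.*

(iii) *For a stable reference model and the analytic class, all $g_E$ extend to holomorphic self-maps of a fixed complex neighborhood of $X$.*

In the deterministic case, write $p_t=(x_{t-1},x_t,x_{t+1})$. Iterating (2) shows that every sequence in $X$ with $|x_t-G(x_{t-1})|\le r$ satisfies

$$|x_1-g_E(x_0)|\le C\sum_{t\ge1}\theta^{t-1}|E(p_t)|.\tag{3}$$

An *algorithm* knows $E^0$, $G$ and the state $(x,z)$. It evaluates $E$ at points of $U$, called *queries*, chosen deterministically from the earlier answers. Other computation is free. Let $N(\varepsilon)$ be the least number of queries with which some algorithm finds $g_E(x,z)$ within $\varepsilon$ for every $E\in\mathcal E$. The symbol $\asymp$ means equality up to constant factors as $\varepsilon\to0$.

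### 2.2. Some methods and bounds in the literature

#### 2.2.1. The contraction method

Maldonado and Moreira define $h_{i+1}$ by $E(x,h_{i+1}(x),h_i(h_i(x)))=0$. One value of $h_{i+1}$ uses two values of $h_i$, so their pointwise algorithm solves $2^i-1$ equations to obtain $h_i(x)$. The cost guaranteed by their contraction estimate is therefore a power of $1/\varepsilon$.

#### 2.2.2. Path and projection methods

Fair and Taylor (1983) solve the equations along a finite path. Ajevskis (2015) proves geometric convergence in the horizon for a related stable manifold scheme. Krener (2019) combines a finite horizon with a high-order Taylor approximation at the steady state, and our algorithm for stable analytic models uses the same division. Judd (1992) approximates the whole solution by polynomials. These works do not give lower bounds over all algorithms.

#### 2.2.3. Lower bounds

Chow and Tsitsiklis (1989) prove polynomial lower bounds for Bellman equations with Lipschitz data. Belomestny (2026) does so for the value at one state, and the shift register of our Section 4.3 appears in his construction. Brent, Winograd and Wolfe (1973) establish the order-two barrier for finding one root. Hiding a squared polynomial between queries is the classical device for analytic quadrature (Bakhvalov, 1967). We know of no earlier determination, for Euler equations, of the sharp orders in our table.

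## 3. UPPER BOUNDS ON THE NUMBER OF EVALUATIONS

Our algorithms work in rounds. After each round they choose a model $\hat E\in\mathcal E$ that agrees with all answers so far, and solve it. They are interpolatory algorithms in the sense of Traub, Wasilkowski and Woźniakowski (1988). The solution of $\hat E$ determines where to query next.

For a general deterministic model, the horizon grows by one date in each round. A date is revisited only when its distance to the horizon is a power of two. For a stable model, the number of correct digits doubles in each round.

***Theorem* 3.1.** *Assume **R**. At every state the following bounds hold.*

(i) *For a deterministic model, $N(\varepsilon)=O(L\log L)$ in both classes.*

(ii) *For a stable deterministic model, $N(\varepsilon)=O(L)$ in the $C^k$ class and $N(\varepsilon)=O(L^{n/(n+1)})$ in the analytic class.*

(iii) *For a stable stochastic model, $O(\varepsilon^{-3n})$ queries in the $C^k$ class, and $O(L^n)$ in the analytic class, give $g_E$ within $\varepsilon$ on all of $X\times Z$.*

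## 4. THREE EXAMPLES WITH MATCHING LOWER BOUNDS

### 4.1. A stable steady state

Let the reference model be stable and deterministic, with steady state $\bar x$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $DG(\bar x)$ are nonzero and satisfy

$$|\lambda_1^{m_1}\cdots\lambda_n^{m_n}-1|\ge e^{-C|m|}\quad\text{for all }m\in\mathbb Z^n\setminus\{0\}.\tag{4}$$

This holds for almost every matrix, by the Borel–Cantelli lemma. It is automatic when $n=1$, and it holds for reciprocals of distinct primes.

***Theorem* 4.1.** *Assume also that $E^0_3$ is invertible at $(x,G(x),G(G(x)))$ for all $x\in X$. For almost every state, $N(\varepsilon)\asymp L$ in the $C^k$ class and $N(\varepsilon)\asymp L^{n/(n+1)}$ in the analytic class.*

### 4.2. The logistic example

Let $X=[0,1]^n$, and let $G$ act on each coordinate by $G(x)=4x(1-x)$. Put

$$E^0(x,y,w)=G(x)-y+\delta\,DG(y)\,(w-G(y)).\tag{5}$$

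For $n=1$ this is four times the equation in Section 4.2 of Maldonado and Moreira (2006), which follows Boldrin and Montrucchio (1986). Here $J=-I$ and $W=\delta DG$, so **R** holds exactly when $\delta<1/16$.

Call $E$ *admissible* if $\|E-E^0\|\le\eta$ and $E=E^0$ whenever $y\in\partial X$. An *equilibrium path* is a sequence in $X$ with $E(p_t)=0$ for all $t\ge1$.

***Theorem* 4.2.** *Let $n\ge1$ in the $C^k$ class, or $n\ge2$ in the analytic class. For almost every state $x$ the following statements hold.*

(i) *If $0<\delta<1/16$, every admissible model belongs to $\mathcal E$, and $N(\varepsilon)\asymp L\log L$.*

(ii) *If $0<\delta<1/4$, every admissible model has an equilibrium path from $x$. An algorithm that, for every admissible model, finds the term $x_1$ of some such path within $\varepsilon$ needs at least $cL\log L$ queries in the worst case.*

### 4.3. A linear model with a two-valued shock

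Let the shocks $z=\pm1$ be independent and equally likely. Put $\lambda=2^{-1/n}$, and let $\Lambda$ be $\lambda$ times the cyclic permutation matrix. Let $X$ be the unit ball, fix $0<\sigma<1-\lambda$ and $0<\beta<1$, and put $G(x,z)=\Lambda x+\sigma ze_1$. The dynamic program with return $-\frac12|y-G(x,z)|^2$ and discount factor $\beta$ has the Euler equation

$$E^0_{zz'}(x,y,w)=G(x,z)-y+\beta\Lambda^{\top}(w-G(y,z')).\tag{6}$$

This model is stable, since $J=-I$ and $\sum_{z'}\|W_{z'}\|=\beta\lambda$. It also satisfies the dominant diagonal conditions in Assumption S of Maldonado and Moreira, because $2\beta\lambda<\lambda+\beta\lambda<1+\beta\lambda^2$.

***Theorem* 4.3.** *For (6) and every state, $N(\varepsilon)\asymp L^n$ in the analytic class, and $\log N(\varepsilon)\asymp L$ in the $C^k$ class.*

The shock size $\sigma$ may be arbitrarily small. It affects only the constants.

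## 5. CONCLUSIONS

The cost of one value of the stationary solution depends on the set of states visited from the initial one. A convergent path can be summarized by a few dates and a local polynomial. A typical chaotic path must be refined date by date. In our stochastic example the possible paths fill out a tensor grid, and every algorithm pays for a grid of that size.

The results have several limits. We count queries rather than arithmetic, constants may depend on the dimension, and randomized algorithms are not covered. The perturbed equations need not come from dynamic programs. For $1/16\le\delta<1/4$ we prove only the lower bound. For analytic perturbations of a single logistic sector we prove only the upper bound, and we do not know whether it is attained.

## APPENDIX

In the first two proofs, constants are also independent of $\eta$.

**Proof of Lemma 2.1.** Fix $z$, write $|u|=\max_{z'}|u_{z'}|$, and define

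$$R(x,y,u)=\sum_{z'}Q(z,z')E_{zz'}(x,y,G(y,z')+u_{z'}).$$

Then $R(x,G(x,z),0)=O(\eta)$. Differentiating (1) for the reference model shows that, within distance $O(r)$ of $(x,G(x,z),0)$,

$$J^{-1}R_x=-DG+O(r),\quad J^{-1}R_y=I+O(r),\quad J^{-1}R_{u_{z'}}=-W_{z'}+O(r).\tag{A.1}$$

(i) Let $h=G+v\in\mathcal V$. Suppose that $\tilde y\in X$ satisfies $|\tilde y-G(x,z)|\le r$ and $R(x,\tilde y,v(\tilde y,\cdot))=0$. For $u=w-G(y,\cdot)$ we have $|u-v(\tilde y,\cdot)|\le|w-h(y,\cdot)|+l|y-\tilde y|$. The mean value theorem, (A.1) and the strict inequalities in **R** give

$$|y-\tilde y|\le C|R(x,y,u)|+\theta\,|w-h(y,\cdot)|.\tag{A.2}$$

Taking $h=g_E$ proves (2).

(ii) We use the policy iteration of Coleman (1990). By (A.1), the map $y\mapsto y-J^{-1}R(x,y,v(y,\cdot))$ sends the ball of radius $r$ around $G(x,z)$ into the concentric ball of radius $\theta r+O(r^2+\eta)\le r$. Its Lipschitz constant is $O(l)$. Call its fixed point $\tilde h(x,z)$.

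If $y,y'$ are the fixed points for $x,x'$ with $|x-x'|\le r$, then (A.1) gives

$$|y'-y-G(x',z)+G(x,z)|\le O(r)|x'-x|+(\theta l+O(r))|y'-y|.$$

Hence $|y'-y|\le K|x'-x|$, and $\tilde h-G$ has Lipschitz constant at most $\theta Kl+O(l^2)\le l$. So $h\mapsto\tilde h$ preserves $\mathcal V$. By (A.2) it is a $\theta$-contraction in the supremum norm, and its fixed point solves (1).

(iii) Extend the norm to $\mathbb C^n$ so that real matrices keep their norms. Choose $\rho'\le\rho/4$ so that the inequalities in **R** hold on the complex $\rho'$-neighborhood $X'$ of $X$. Then $G$ maps $X'$ into the $K\rho'$-neighborhood of $X$. The argument for (ii) applies to holomorphic self-maps of $X'$ that are real on $X$. By uniqueness, the resulting fixed point extends $g_E$. ■

**Proof of Theorem 3.1.** Start with $\hat E=E^0$. Write $\Delta=\hat E-E$ and $\hat g=g_{\hat E}$, so $\|\Delta\|\le2\eta$ and $\hat g$ is $K$-Lipschitz. A *stencil at $q$* consists of queries at $q$ and at $q+\tau e_i$, $i\le3n$. The step $\tau$ is smaller than every error bound used below. Taylor's formula gives

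$$|\Delta(p)|\le|\Delta(q)|+C|p-q|\Big(\max_i\frac{|\Delta(q+\tau e_i)-\Delta(q)|}{\tau}+\eta\tau+\eta|p-q|\Big).\tag{A.3}$$

Thus a stencil within $\xi\ge\tau$ of $p$ forces $|\Delta(p)|\le C\eta\xi^2$ for all later choices of $\hat E$.

In the deterministic case, let $x_t$ and $\hat x_t$ be the paths of $g_E$ and $\hat g$ from the given state. By (3),

$$|\hat x_t-x_t|\le K|\hat x_{t-1}-x_{t-1}|+C\sum_{i\ge0}\theta^i|\Delta(p_{t+i})|.\tag{A.4}$$

(i) Fix $\kappa$ with $\theta<\kappa<\min(1,1/K)$. In round $T+1$, place stencils at those $\hat p_t$ for which $T-t\in\{1,2,4,\dots\}$. We claim that after round $T$,

$$|\hat p_t-p_t|\le\kappa^{T-t}\quad\text{for }1\le t\le T.$$

Suppose this holds up to $T$. After round $T+1$, every $p_t$ with $t<T$ is within $\kappa^{(T-t)/2}$ of a stencil. Hence $|\Delta(p_t)|\le C\eta\kappa^{T-t}$, and this bound is trivial for $t\ge T$. Since $\theta<\kappa$ and $K\kappa<1$, (A.4) yields $|\hat p_t-p_t|\le C\eta\kappa^{T-t}\le\kappa^{T+1-t}$. This proves the claim. We need $O(L)$ rounds of $O(\log L)$ queries.

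(ii) Suppose that $\sup_t|\hat p_t-p_t|\le\xi\le1/2$, as is true initially. We choose a round that forces $\sup_t|\Delta(p_t)|\le C\eta\xi^2$. By (A.4) and $K<1$, it replaces $\xi$ by $\xi^2$.

In the $C^k$ class, place stencils at $\hat p_1,\dots,\hat p_T$ with $T=\lceil C\log(1/\xi)\rceil$. All later $\hat p_t$ lie within $\xi$ of $\hat p_T$, so this suffices.

In the analytic class we use an interpolation estimate. Let $f$ be holomorphic and bounded by $1$ on a polydisc of fixed radius. Suppose that it vanishes on a product grid with $d$ points per axis, in a concentric cube of small side $s$. Then

$$|f|\le C(Cs)^d\quad\text{on that cube}.\tag{A.5}$$

Indeed, let $\pi_i$ be the monic polynomial of the nodes on axis $i$. Hermite's formula writes $f(u)$ as its Cauchy integral with the extra factor $1-\prod_i(1-\pi_i(u_i)/\pi_i(\zeta_i))$, which has this size.

Take $T=d^n$ and $\Gamma(u)=(u,\hat g(u),\hat g(\hat g(u)))$, with the current $\hat g$. All $\hat x_t$ with $t\ge T$ lie in a cube of side $CK^T$ centered at $\hat x_T$. Place stencils at $\hat p_1,\dots,\hat p_T$, and at $\Gamma(u)$ for $u$ in a grid of $d^n$ points in this cube.

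For the new $\Delta$, the functions $\Delta\circ\Gamma$ and $[\Delta(\Gamma+\tau e_i)-\Delta\circ\Gamma]/\tau$ vanish on the grid. By Lemma 2.1(iii) they are holomorphic and bounded by $C\eta$ on a fixed polydisc. By (A.5) they are at most $C\eta(CK^T)^d$ on the cube. This is at most $C\eta\xi^2$ once $d^{n+1}\ge C\log(1/\xi)$. Now (A.3) gives the required bound.

A round therefore costs $O(\log(1/\xi))$ or $O(\log(1/\xi)^{n/(n+1)})$ queries. These costs increase geometrically, so their sum has the order of the last one.

(iii) By (2), $\sup|\hat g-g_E|$ is at most $C$ times the supremum of $|\Delta|$ over the triples occurring in (1). In the $C^k$ class, query an $\varepsilon$-net of $X^3$, with $O(\varepsilon^{-3n})$ points.

In the analytic class, suppose that $\sup|\hat g-g_E|\le\xi\le1/2$. Cover $X$ by a fixed number of small cubes. For each cube and each $(z,z')$, apply the grid construction of (ii) to $\Gamma(u)=(u,\hat g(u,z),\hat g(\hat g(u,z),z'))$, with $d=\lceil C\log(1/\xi)\rceil$. By (A.3) and (A.5), this replaces $\xi$ by $\xi^2$ at cost $O(\log(1/\xi)^n)$. ■

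The upper bounds in Section 4 follow from Theorem 3.1. For each lower bound we construct two models that agree at every query and whose solutions differ. We repeatedly use the following fact from linear algebra.

**(F)** Given $N+1$ real functions and $N$ points, some combination of the functions vanishes at all the points, has all coefficients in $[-1,1]$, and has one coefficient equal to $1$.

**Proof of Theorem 4.1.** By (4), the eigenvalues are distinct and nonresonant. Poincaré's theorem (Arnold, 1988) then gives holomorphic coordinates $\psi_i$ near $\bar x$ with $\psi_i\circ G=\lambda_i\psi_i$. This identity extends them to a complex neighborhood of $X$, since $G$ contracts. For almost every $x$, no $\psi_i(x)$ is zero. Fix such a state and put $x_t=G^t(x)$.

Run an algorithm with $N$ queries on $E^0$, with $N$ large, and let $Y$ be the set of their middle coordinates. We construct a date $1\le j\le CN$ and a function $f(y)$ with

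$$f|_Y=0,\qquad f(x_j)=1,\qquad \sup_{t\ne j}|f(x_t)|\le e^{-cN^{1+1/n}},\qquad\|f\|\le e^H.\tag{A.6}$$

Here $H=CN$ in the $C^k$ class and $H=CN^{1+1/n}$ in the analytic class.

We have $|\psi_1(x_s)-\psi_1(x_t)|\ge c|\lambda_1|^{\min(s,t)}$ for $s\ne t$. So $x_1,\dots,x_{N+1}$ are centers of disjoint balls of radius $c^N$ containing no other point of the path. One ball misses $Y$. A smooth bump in it gives (A.6) for the $C^k$ class.

For the analytic class, take the least $d$ with $D=d^n\ge2N+2$. For $\alpha\in\{0,\dots,d-1\}^n$ we have $\psi^\alpha(x_t)=\psi^\alpha(x)(\lambda^\alpha)^t$. The nodes $\lambda^\alpha$ lie in the closed unit disc and are $e^{-Cd}$-separated, by (4). Inverting their Vandermonde matrix gives functions $\ell_s$ with

$$\ell_s(x_t)=\mathbf 1_{s=t}\quad(0\le s,t<D),\qquad\|\ell_s\|\le e^{CdD}.$$

For $1\le s\le D/2$, multiply $\ell_s$ by $(\psi_1/\psi_1(x_s))^{Ad}$, where $A$ is a large fixed integer. This preserves both properties, with a larger $C$. It also gives $|\ell_s(x_t)|\le e^{-dD}$ for $t\ge D$. Replace each $\ell_s$ by the holomorphic extension of its real part.

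By (F), some combination $P$ of these functions vanishes on $Y$ and has largest coefficient $1$, say at $j$. Then $f=P\ell_j$ satisfies (A.6).

Now put $\varepsilon=e^{-C_1H}$, with $C_1$ large. Let $x'_0=x$ and $x'_1=x_1+\varepsilon e$, with $e$ a unit vector. Solve the equations of $E^0$ at dates $1,\dots,j-1$ forward for $x'_2,\dots,x'_j$. Continue with $x'_{t+1}=G(x'_t)$ for $t\ge j$. The implicit function theorem and contraction give $\sup_t|x'_t-x_t|\le C^j\varepsilon$.

Only the equation at date $j$ can fail. Its residual $\gamma$ satisfies $|\gamma|\le C^j\varepsilon$. The model $E=E^0-\gamma f(y)$ belongs to $\mathcal E$ and agrees with $E^0$ at all queries. Its residuals along $(x'_t)$ are at most

$$C^j\varepsilon\,\big(e^{-cN^{1+1/n}}+C^je^H\varepsilon\big)=o(\varepsilon).$$

By (3), $|g_E(x)-G(x)|=(1+o(1))\varepsilon$. The algorithm therefore errs by at least $\varepsilon/3$ on one of the two models. ■

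***Lemma* A.1.** *In the setting of Theorem 4.2, for almost every $x$, the orbit $x_t=G^t(x)$ has the following properties for all large $T$.*

(a) *The points $x_0,\dots,x_{T+1}$ are at distance at least $T^{-7}$ from each other and from $\partial X$.*

(b) *There are functions $\ell_s$ with $\ell_s(x_t)=\mathbf 1_{s=t}$ for $0\le s,t\le T+1$, and $\|\ell_s\|\le\exp(T^{5/6})$.*

(c) *Put $A_t=DG(x_t)$. For $s\le j\le T$,*

$$\|A_j^{-1}\|\le T^C,\qquad\prod_{t=1}^j4\|A_t^{-1}\|\le C^j,\qquad\|A_j\cdots A_s\|\le T^C2^{j-s}.$$

**Proof.** In each coordinate, $x=\sin^2(\pi u/2)$ conjugates $G$ to the tent map on $[0,1]$. Take $u_0$ uniformly distributed. Then every $u_t$ is uniform, and the itineraries consist of independent fair bits.

(a) For $s<t$, counting the linear branches of the iterated tent map gives $\Pr(|u_s-u_t|\le a)\le4a$. By Borel–Cantelli, almost surely $|u_s-u_t|\ge ct^{-3}$ for all $s<t$, and $u_t$ is at distance at least $c(t+1)^{-2}$ from $\{0,1\}$. Since $|x-x'|\ge|u-u'|^2$, part (a) follows.

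(c) With $\omega(x)=\sqrt{x(1-x)}$ we have $|G'(x)|=2\omega(G(x))/\omega(x)$. Products of derivatives telescope, and $\omega(x_t)\ge c(t+1)^{-2}$. This gives all three bounds. For the second, bound the maximum of the numbers $4/|G'|\ge1$ over coordinates by their product.

(b) In the $C^k$ class, use smooth bumps and (a).

In the analytic class, use the first two $u$-coordinates. A visit to a given dyadic square of side $a=2^{-i}$ depends on $i$ consecutive pairs of bits. The number of visits in the first $2^{5i}$ dates has mean $2^{3i}$ and variance at most $2i\,2^{3i}$. By Chebyshev's inequality, some square has more than twice the mean with probability at most $2i\,2^{-i}$. Almost surely this happens for only finitely many $i$.

Choose the least $i$ with $2^{5i}\ge T+2$. Call $t\neq s$ a *neighbor* of $s$ if both coordinates of $u_t-u_s$ are smaller than $a$ in absolute value. Each date has at most $\nu=O(T^{3/5})$ neighbors.

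Put $D=4/a$, and consider the Fejér kernel and its symmetrization:

$$F(v)=\Big(\frac{\sin(\pi Dv/2)}{D\sin(\pi v/2)}\Big)^2,\qquad\Phi_v=\frac{F(u-v)+F(u+v)}{1+F(2v)}.$$

The function $\Phi_v$ is a polynomial in $x$ of degree less than $D$. It lies in $[0,2]$, equals $1$ at $u=v$, and is at most $1/8$ when $|u-v|\ge a$. Let $\Psi_s$ be the product of the two such polynomials centered at the first two coordinates of $u_s$. Define

$$\tilde\ell_s(y)=\Psi_s(y)^{\mu}\prod_{t\text{ neighbor of }s}\frac{\langle y-x_t,\,x_s-x_t\rangle}{|x_s-x_t|^2},\qquad\mu=\lceil C\nu\log T\rceil.$$

This polynomial equals $1$ at $x_s$ and vanishes at the neighbors. At the other dates up to $T+1$ it is at most $4^{-\mu}(CT^7)^\nu\le T^{-2}$ in absolute value.

Both its degree and the logarithm of its maximum on $X$ are $O(T^{4/5}\log T)$. Bernstein's inequality, $\|P\|\le C^{1+\deg P}\max_X|P|$, gives $\log\|\tilde\ell_s\|=O(T^{4/5}\log T)$. The matrix $(\tilde\ell_s(x_t))$ differs from the identity by entries of size at most $T^{-2}$. Applying its inverse gives the functions $\ell_s$. ■

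**Proof of Theorem 4.2.**

*Step 1: existence.* Let $\Pi$ be the projection onto $X$ and let $E$ be admissible. For $x,y,w\in X$, the equality $y=\Pi(y+E(x,y,w))$ implies $E(x,y,w)=0$. Indeed, at a coordinate with $y_i=0$ the equality requires $E_i\le0$, whereas (5) gives $E_i=G(x_i)+4\delta w_i\ge0$. At $y_i=1$ it requires $E_i\ge0$, whereas $E_i=G(x_i)-1-4\delta w_i\le0$.

For $\delta<1/16$, we may therefore compose the map in the proof of Lemma 2.1(ii) with $\Pi$. That proof then gives $E\in\mathcal E$. For any $\delta$, Tychonoff's fixed point theorem, applied to $(x_t)_{t\ge1}\mapsto(\Pi(x_t+E(p_t)))_{t\ge1}$, gives an equilibrium path.

*Step 2: blocks.* Let $m$ be large and $T=Am$, where the integer $A\ge4$ is fixed in Step 5. Consider an algorithm with $N\le(m\log m)/200$ queries. Put

$$b=\lceil T^{11/12}\rceil,\qquad M=T^{0.95},\qquad\nu_0=\lfloor(\log_3T)/50\rfloor,\qquad\tau_\nu=\exp(-3^\nu M).$$

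We maintain a model $E$ and a sequence $(x_t)$, initially $E^0$ and the orbit of $x$. The model will agree with all past answers and satisfy $E(p_t)=0$ for $1\le t\le T$.

Only $x_3,x_6,\dots,x_{3m}$ will move, each by at most $e^{-M}$ in total. *Block $i$* consists of the dates $3i-1,3i,3i+1$, whose triples contain $x_{3i}$. Distances between triples are Euclidean.

For $t\le T$, define

$$\chi_t(y_{-1},y_0,y_1)=\prod_i\ell_{t+i}(y_i),$$

where $i\in\{-1,0,1\}$ ranges over the positions at which $x_{t+i}$ never moves. Each triple has at most one moving position, so any two triples share a fixed position. Consequently $\chi_t(p_s)=\mathbf 1_{s=t}$ for $1\le s,t\le T$, whatever moves are made.

*Step 3: functions that vanish at all queries.* A query is *near* date $t$ if it is within $T^{-7}/4$ of the original $p_t$. It is near at most one date $t\le T$.

Divide the queries into consecutive batches of size $b$. Call $t$ *ordinary* for a completed batch if some combination $\sum_{s\le T}c_s\chi_s$, with $c_t=1$ and all $|c_s|\le1$, vanishes on the batch. By (F), among any $b+1$ dates one is ordinary. So at most $b$ dates are not ordinary for that batch.

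A block is *live* while both of the following hold:

- At most $\nu_0$ queries have been near its dates.
- Each of its dates has failed to be ordinary for at most $\log^2T$ completed batches.

At most $N/\nu_0+N/\log^2T<m$ blocks ever cease to be live.

Step 4 will ensure that the $\nu$-th query near a live block stays at distance at least $\tau_\nu/2$ from the corresponding triple. Let $t$ belong to a live block with $\nu$ near queries. Define $f_t$ as the product of these factors:

1. The function $\chi_t$.
2. The function $B(y)/B(x_t)$, where $B(y)=\prod_iy_i(1-y_i)$.
3. One combination as above for each completed batch for which $t$ is ordinary.
4. The affine function $p\mapsto\langle p-q,\,p_t-q\rangle/|p_t-q|^2$ for every remaining answered query $q$.

Then $f_t(p_t)=1$. Moreover, $f_t$ vanishes at every answered query, at every other $p_s$ with $s\le T$, and whenever $y\in\partial X$.

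There are $O(T^{1/12}\log T)$ factors of the third kind, each of norm at most $T\exp(3T^{5/6})$. There are at most $b(1+\log^2T)$ factors of the fourth kind. Such a factor has norm $O(T^7)$ unless it comes from a query near $t$. If it comes from the $i$-th query near the block, its norm is at most $C/\tau_i$. Since $T^{11/12}\log^3T=o(M)$,

$$\|f_t\|\le\frac{e^M}{\tau_1\cdots\tau_\nu}.\tag{A.7}$$

*Step 4: answering a query.* Suppose that a new query $q$ is near date $t$ of a live block $i$ with $\nu<\nu_0$ earlier near queries, and that $|q-p_t|<\tau_{\nu+1}$. Before answering, move $x_{3i}$ by a vector of length $2\tau_{\nu+1}$. Now $|q-p_t|\ge\tau_{\nu+1}$. The later moves of this block total less than $\tau_{\nu+1}/2$, so the distance required in Step 3 is maintained.

The move creates residuals of size $O(\tau_{\nu+1})$ at the three dates of the block. Subtract $\sum_sE(p_s)f_s$ from $E$, summing over these dates. Here the $f_s$ are built at the new position, from the queries already answered. This restores the Euler equations and preserves all earlier answers. By (A.7), the norm of the correction is at most

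$$\frac{Ce^M\tau_{\nu+1}}{\tau_1\cdots\tau_\nu}=C\exp\Big(-\frac{3^{\nu+1}+1}{2}M\Big)\le Ce^{-2M}.$$

In all other cases make no change. Answer with the current model. Throughout, $\|E-E^0\|\le CNe^{-2M}\le e^{-M}$, so $E$ is admissible.

*Step 5: a second model.* When the algorithm stops, some block $i$ is live. Put $j=3i$. By (A.7) and the choice of $\nu_0$, both $f_j$ and $f_{j+1}$ have norm at most $\exp(O(T^{0.97}))\le e^m$.

Let $\varepsilon=e^{-C_1m}$, and put $x'_0=x$ and $x'_1=x_1+\varepsilon e$, with $e$ a unit vector. Solve the equations of $E$ at dates $1,\dots,j-1$ forward for $x'_2,\dots,x'_j$. Put $x'_t=x_t$ for $t>j$.

We have $E_3(p_t)=\delta A_t+O(e^{-M})$, where $A_t$ refers to the original orbit. By Lemma A.1(c), the implicit function theorem applies at date $t$ as long as the deviations are below $T^{-C}$. It multiplies the largest deviation by at most $C\|A_t^{-1}\|$. Hence

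$$\max_t|x'_t-x_t|\le C_0^m\varepsilon,$$

with $C_0\geq 1$ independent of $A$ and $C_1$. Take $C_1=2+2\log C_0$. Then take $A$ so large that $\theta^T=o(\varepsilon)$, using $\theta=1/2$ for part (ii).

Up to date $T$, only the equations at $j$ and $j+1$ can fail. Define

$$E'=E-E(p'_j)f_j-E(p'_{j+1})f_{j+1}.$$

This model is admissible, satisfies $\|E'-E^0\|\le2e^{-M}$, and agrees with every answer. Its residuals along $(x'_t)$ up to date $T$ are at most

$$\varrho=Ce^m(C_0^m\varepsilon)^2=Ce^{-m}\varepsilon.$$

For $\delta<1/16$, (3) gives $g_E(x)=x_1+o(\varepsilon)$ and $g_{E'}(x)=x'_1+o(\varepsilon)$. Thus $(m\log m)/200$ queries leave an error of at least $e^{-C_1m}/3$. This proves (i).

*Step 6: discount factors below $1/4$.* We need a substitute for (3). Take either of the two models, and let $(x_t)$ now denote the sequence constructed for it. Let $(y_t)$ be any equilibrium path of that model from $x$. Since $4\delta<1$, iterating (5) forward in time gives $|y_t-G(y_{t-1})|\le Ce^{-M}$.

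Put $\xi_t=y_t-x_t$ and $\zeta_t=\xi_t-G(y_{t-1})+G(x_{t-1})$. Then $\xi_0=0$, $|\zeta_t|\le Ce^{-M}$, and

$$\xi_t=A_{t-1}\xi_{t-1}+\zeta_t+O\big(e^{-M}|\xi_{t-1}|+|\xi_{t-1}|^2\big),$$

$$\zeta_t=\delta A_t\zeta_{t+1}+O\Big(\varrho+e^{-M}\max_{|s-t|\le1}|\xi_s|\Big)\qquad(t\le T).$$

Fix $\kappa\in(2\delta,1/2)$ and put $\mu_S=\max_{t\le S+1}\kappa^{t-S}|\xi_t|$. Suppose that $S\le T$ and $\kappa^S\ge e^M\varrho$. Sum the second equation backward from $S$, and then the first forward from $1$. By Lemma A.1(c),

$$\mu_S\le T^C\big(e^{-M}(1+\mu_S)+\mu_S^2\big).$$

Also $\mu_0\le Ce^{-M}$ and $\mu_{S+1}\le C(\mu_S+e^{-M})$. Induction gives $\mu_S\le e^{-M/2}$ for all these $S$. Taking the largest one,

$$|y_1-x_1|\le\kappa^{S-1}\le C\max(e^M\varrho,\kappa^T)=o(\varepsilon).$$

The first terms of equilibrium paths of the two models are therefore $(1+o(1))\varepsilon$ apart, whichever paths are selected. This proves (ii). ■

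**Proof of Theorem 4.3.** Run an algorithm with $N$ queries on $E^0$, with $N$ large. Take the least $d=2^m$ with $d^n>N$.

Under $G$, the state at date $nm+1$ is a fixed vector plus $\sigma\sum_{i<nm}\pm\Lambda^ie_1$, with independent signs. Since $\Lambda^n=I/2$, it is uniformly distributed on a product grid. This grid has $d$ equally spaced points per axis, with spacing at least $c/d$.

The tensor Lagrange polynomials of the grid have norm at most $C^d$. This follows from the product formula and the bound $s!\,(d-1-s)!\ge(cd)^{d-1}$. In the $C^k$ class use disjoint smooth bumps instead, of norm at most $Cd^k$.

By (F), there is a function $P(y)$ that vanishes at all queries and equals $1$ at some grid point $a$. Its norm is at most a number $B$, where $B=C^d$ in the analytic class and $B=d^C$ in the $C^k$ class.

Let $\mathbf 1=(1,\dots,1)$, put $\tau=B^{-4}$, and define

$$E=E^0+\tau P(y)^2\,\mathbf 1.$$

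This model belongs to $\mathcal E$ and agrees with all answers. Since $\Lambda^\top\mathbf 1=\lambda\mathbf 1$, iterating (1) gives

$$g_E(x,z)-G(x,z)=\tau\,\mathbf 1\sum_{t\ge1}(\beta\lambda)^{t-1}\,\mathbb E\big[P(x_t)^2\big],\tag{A.8}$$

where $(x_t)$ is the process generated by $g_E$ from $(x,z)$.

In particular, $\sup|g_E-G|\le C\tau B^2$. By contraction, the shocks that lead $G$ to $a$ lead $g_E$ to within $C\tau B^2$ of $a$. There $P\ge1-C\tau B^3\ge1/2$. All terms in (A.8) are nonnegative, so

$$|g_E(x,z)-G(x,z)|\ge\tfrac14\,\tau\,(\beta\lambda/2)^{nm}.$$

The right side is at least $\exp(-CN^{1/n})$ in the analytic class, and at least $N^{-C}$ in the $C^k$ class. ■
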